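# With skip connections, Sinkhorn attention keeps its rank and softmax attention loses it

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly stochastic attention has been observed to resist rank collapse better than softmax attention when skip connections are present. The known bounds for the two normalizations have the same form and do not separate them. We prove a separation for multi-head attention networks with skip connections, independent Gaussian weights and no layer normalization. It holds almost surely, for every sequence length, every width $d\ge6$, every weight scale and almost every input. With softmax, the attention matrices approach rank one doubly exponentially with depth, and the representations collapse at an explicit exponential rate. With Sinkhorn, the attention matrices approach permutations, and their products along all paths stay uniformly far from singular. In wide networks Sinkhorn attention also reverses collapse: it turns even a generic collinear configuration of tokens into a nearly regular simplex, and keeps it there up to depth $\exp(d^{1/5})$.

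## 1 Introduction

A self-attention layer replaces each token by a weighted average of all tokens (Vaswani et al., 2017), and repeated averaging tends to erase their differences. Dong et al. (2021) proved a doubly exponential bound on this rank collapse for networks without skip connections. They posed a tight lower bound in the presence of skip connections as an open challenge.

Sander et al. (2022) replaced the row-wise softmax by Sinkhorn normalization, which makes attention doubly stochastic. Lapenna, Fioresi and Gharesifard (2026) compared rank decay under the two choices. In their experiments, products of Sinkhorn attention matrices lose rank more slowly than products of softmax ones, provided skip connections are on. The advantage vanishes when the factors are sampled independently. They suggest that it comes from the dependence between layers, and leave its explanation open. Their theory gives an upper bound for small logits with the same cubic form as that of Dong et al., so it cannot tell the two normalizations apart.

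Most of what is known about random weights concerns softmax. Noci et al. (2022) derive collapse with skip connections for expected inner products, assuming uniform attention. Nait Saada et al. (2024) and Giorlandino and Goldt (2025) work in the limit of long sequences. Fedorov et al. (2026), Koubbi et al. (2026) and Scardala et al. (2026) study diffusion limits with normalized tokens, where clustering can depend on the parameters and antipodal clusters can survive. For fixed weights, Geshkovski et al. (2023) show that softmax attention on one-dimensional tokens tends to a low-rank, essentially Boolean matrix. Cirrincione (2026) shows that skip connections generically raise the algebraic rank of the representations, which does not control their singular values.

Here we determine the infinite-depth behavior of both quantities measured by Lapenna et al., under both normalizations. We make no assumption on the attention matrices, and queries and keys are not tied. Our contributions are the following.

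1. With Sinkhorn, products of attention matrices along paths almost surely never lose rank, and the representations do not collapse (Theorem 1).
2. With softmax and the same weights, both collapse almost surely. We find the exact rate for the representations (Theorem 2).
3. In wide networks, Sinkhorn attention equalizes all $n-1$ singular values of the centered token matrix, even when only one is nonzero at the input (Theorem 3). The closest analogue we know is the orthogonalizing effect of batch normalization (Daneshmand et al., 2021).

## 2 Preliminaries

The tokens are the rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The column of ones is $\mathbf 1$, and $e_k$ is a standard basis row. Put $J=\mathbf 1\mathbf 1^\top/n$ and $U=I-J$. The *residual* of $X$ is $\mathrm{res}(X)=UX$.

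For $A\in\mathbb R^{n\times n}$, $\mathrm{Sinkhorn}(A)$ is the unique doubly stochastic matrix with entries of the form $e^{A_{ij}+f_i+g_j}$ (Sinkhorn, 1964). It is unchanged when constants are added to rows or columns of $A$. It is real analytic in $A$ by the implicit function theorem.

Let $\mathcal N$ be either $\mathrm{Sinkhorn}$ or the row-wise softmax. The network with $H$ heads and skip connections is

$$
X^{\ell+1}=X^\ell+\sum_{h=1}^H P_h^\ell X^\ell V_h^\ell,\qquad P_h^\ell=\mathcal N\big(X^\ell W_h^\ell (X^\ell)^\top\big). \tag{1}
$$

In each head and layer,

$$W=\beta\,W_QW_K^\top,\qquad V=\alpha\,W_VW_O^\top .$$

The entries of $W_Q,W_K\in\mathbb R^{d\times d_{qk}}$ and $W_V,W_O\in\mathbb R^{d\times d_v}$ are standard Gaussians, all independent across matrices, heads and layers. The numbers $\alpha,\beta>0$ absorb the initialization variances and the factor $d_{qk}^{-1/2}$.

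We use the two measures of collapse of Lapenna et al. A *path product* is a matrix

$$\mathcal P=P^{\ell_t}_{h_t}\cdots P^{\ell_1}_{h_1},\qquad \ell_1<\dots<\ell_t .$$

Its normalized distance from rank one is $\sigma_2(\mathcal P)/\sigma_1(\mathcal P)$. The *relative residual* of the representations is

$$r(X)=\|\mathrm{res}(X)\|/\|X\|\in[0,1].$$

We call $X$ *generic* if:

- $x_i\ne0$ and $x_i\neq\pm x_j$ for all $i\ne j$;
- $X^\top(\Pi-\Pi')X$ is not a multiple of the identity for any two distinct permutation matrices $\Pi,\Pi'$.

Lebesgue-almost every $X$ is generic, also when $n>d$. So is every $X$ with linearly independent rows, since then $X^\top(\Pi-\Pi')X$ has rank between $1$ and $n-1$.

Finally, for a unit row vector $w\in\mathbb R^d$, let

$$
\lambda=\mathbb E\log\Big|w+\sum_{h=1}^H wV_h\Big|. \tag{2}
$$

This number does not depend on $w$, and it is positive (Appendix A). It is the growth rate of a sequence consisting of a single token.

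We address two questions.

1. Do the two measures of collapse tend to zero with depth, and does the answer depend on $\mathcal N$?
2. Can attention restore rank that is missing from the input?

## 3 Main theoretical results

In the first two theorems, $n\ge2$, $d\ge6$, and the input $X^0$ is generic. The values $H,d_{qk},d_v\ge1$ and $\alpha,\beta>0$ are arbitrary. We begin with Sinkhorn; the proof is in Appendix B.

**Theorem 1 (Sinkhorn).** *Let $\mathcal N=\mathrm{Sinkhorn}$. There is a constant $c>0$, independent of the input, such that almost surely the following hold.*

*(a) For all large $\ell$, every $P_h^\ell$ is within $\exp(-e^{c\ell})$ of a permutation matrix.*

*(b) With the infimum taken over all path products, of all lengths,*

$$\boxed{\ \inf_{\mathcal P}\ \frac{\sigma_n(\mathcal P)}{\sigma_1(\mathcal P)}>0\ }$$

*(c) $\limsup_{\ell}r(X^\ell)=1$ and $\lim_\ell \ell^{-1}\log r(X^\ell)=0$.*

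Each statement is reversed for softmax; the proof is in Appendix C.

**Theorem 2 (Softmax).** *Let $\mathcal N$ be the softmax. Almost surely the following hold.*

*(a) There are indices $k(\ell,h)$ with $\|P_h^\ell-\mathbf 1e_{k(\ell,h)}\|\le\exp(-e^{(\lambda-o(1))\ell})$.*

*(b) With the supremum taken over all path products that use layer $\ell$,*

$$\boxed{\ \sup_{\mathcal P}\ \frac{\sigma_2(\mathcal P)}{\sigma_1(\mathcal P)}\le\exp\big(-e^{(\lambda-o(1))\ell}\big)\ }$$

*(c) $\mathrm{res}(X^\ell)$ converges to a finite matrix, and $\lim_\ell\ell^{-1}\log r(X^\ell)=-\lambda$.*

There is no threshold in the weight scale. In particular, Theorem 1 covers networks whose first attention matrices are arbitrarily close to the rank-one matrix $J$.

Some genericity is needed. Equal tokens stay equal and make every attention matrix singular, while the input $(x,-x)$ keeps mean zero under softmax. The upper limit in Theorem 1(c) cannot in general be replaced by a limit (Remark 1).

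For wide networks we can describe all singular values of the residual. Fix $n\ge3$, $H$ and $a,b>0$, and use the standard scaling

$$
d_{qk}=d_v=d/H,\qquad \alpha=\frac a{\sqrt{d\,d_v}},\qquad\beta=\frac b{d\sqrt{d_{qk}}}. \tag{3}
$$

We let $d$ grow with the Gram matrix $X^0(X^0)^\top/d$ fixed. Call the input *skewed* if the column space of $\mathrm{res}(X^0)$ contains a vector $v$ with $\sum_iv_i^3\ne0$. Affinely independent tokens are skewed, and so is almost every configuration on a line.

**Theorem 3 (Sinkhorn restores rank).** *Let $\mathcal N=\mathrm{Sinkhorn}$, assume (3), and let the input be skewed with distinct tokens. For every $\eta\in(0,1)$ there are $L$ and $c>0$, independent of $d$, such that for all large $d$, with probability at least $1-\eta$,*

$$\boxed{\ \frac{\sigma_{n-1}(\mathrm{res}(X^\ell))}{\sigma_1(\mathrm{res}(X^\ell))}\ge1-\eta\quad\text{and}\quad r(X^\ell)\ge c\qquad\text{for all }L\le\ell\le e^{d^{1/5}}\ }$$

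The first inequality says that the tokens form a nearly regular simplex. A condition such as skewness is needed, because a centrally symmetric configuration stays centrally symmetric, and its residual has rank at most $n/2$. The proof is in Appendix D.

### 3.1 Proof sketch

**The role of the skip connection.** Given all weights except $W_O$, a layer adds to $X$ a matrix with independent, identically distributed Gaussian columns. The inverse distance between two tokens is therefore a supermartingale. We show that the same is true of the inverse norm of an off-diagonal $3\times3$ block of $X^\top NX$, for any fixed $N$. For $N=\Pi-\Pi'$, this block controls the difference in score between two assignments of queries to keys.

**Sinkhorn.** Once the tokens are separated, a Sinkhorn head is close to the identity with probability bounded below, however large their mean or spread. Such layers contract the supermartingales. Distances grow exponentially, and then so do the score differences between assignments. Attention approaches permutations with summable errors, so the total loss of rank is finite.

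**Softmax.** Two tokens whose distance is small compared with their length choose the same key. Their difference then freezes while their length keeps growing. This leaves either one cluster or two nearly antipodal clusters. In the second case, the logarithm of the ratio between the sum and the difference of the clusters is a nondegenerate martingale plus a convergent sequence. It is unbounded above, so the clusters cannot stay antipodal.

**Wide networks.** Once attention is close to permutations, each layer averages the Gram matrix of the residual with permuted copies of itself. The only fixed points of all these averages are the multiples of $U$.

## 4 Relation to the experiments

Our model differs from the trained Transformers of Lapenna et al., but it exhibits a mechanism for three of their observations.

*Independent factors collapse under both normalizations.* If $\max_{ij}|A_{ij}|\le t$, every entry of $\mathcal N(A)$ is at least $e^{-4t}/n$. For Sinkhorn, this follows by summing $P_{ij}P_{kl}\ge e^{-4t}P_{il}P_{kj}$ over $k,l$. Such a factor contracts the largest $\ell_1$ distance between rows of a product by $1-e^{-4t}$. Products with independent, identically distributed logits therefore collapse exponentially. In Theorem 1(b), each layer helps to separate the tokens that form later logits, and this dependence prevents collapse.

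*Skip connections matter.* They are the source of the supermartingales above.

*The advantage is clearer for path products than for representations.* Theorem 1(b) is uniform in depth, whereas the relative residual can fluctuate between $0$ and $1$.

## 5 Limitations

1. **Model.** The weights are untrained, biases are zero, and Sinkhorn normalization is exact. Theorem 1(a,b) allows feed-forward layers (Remark 2), but not layer normalization. With normalized tokens the logits are bounded on a positive fraction of layers, so the argument of Section 4 gives eventual collapse of path products under both normalizations.
2. **Constants.** The theorems are asymptotic in depth. We do not bound the depth at which this behavior begins, and our constants depend poorly on $n$.

## 6 Conclusion

At Gaussian initialization and without layer normalization, skip connections alone do not prevent rank collapse, since the softmax network collapses almost surely. Combined with double stochasticity they do prevent it, and in wide networks they reverse it. Both networks end with nearly deterministic attention. Under softmax all queries select one key, and under Sinkhorn they select different keys.

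## References

- E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* 18, 1970.
- G. Cirrincione. Rank, head-channel non-identifiability, and symmetry breaking. arXiv:2604.23681, 2026.
- R. Cominetti and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Programming* 67, 1994.
- H. Daneshmand, A. Joudaki and F. Bach. Batch normalization orthogonalizes representations in deep random networks. *NeurIPS*, 2021.
- Y. Dong, J.-B. Cordonnier and A. Loukas. Attention is not all you need. *ICML*, 2021.
- L. Fedorov, M. E. Sander, R. Elie, P. Marion and M. Laurière. Clustering in deep stochastic Transformers. arXiv:2601.21942, 2026.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.
- A. Giorlandino and S. Goldt. Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333, 2025.
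- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- H. Koubbi, B. Geshkovski and P. Rigollet. Homogenized Transformers. arXiv:2604.01978, 2026.
- M. Lapenna, R. Fioresi and B. Gharesifard. Sinkhorn doubly stochastic attention rank decay analysis. *TMLR*, 2026. arXiv:2604.07925.
- T. Nait Saada, A. Naderi and J. Tanner. Mind the gap: a spectral analysis of rank collapse and signal propagation in attention layers. arXiv:2410.07799, 2024.
- L. Noci et al. Signal propagation in Transformers: theoretical perspectives and the role of rank collapse. *NeurIPS*, 2022.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- M. E. Sander, P. Ablin, M. Blondel and G. Peyré. Sinkformers: Transformers with doubly stochastic attention. *AISTATS*, 2022.
- M. Scardala, M. Romito, A. Agazzi and G. Bruno. Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652, 2026.
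- R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35, 1964.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

## Appendix A. Probabilistic tools

Let $\mathcal F_\ell$ be generated by the weights of the layers before $\ell$. We write $\mathbb E_\ell$ and $\mathbb P_\ell$ for conditioning on it. We often drop the layer index and mark the next layer by a superscript $+$. In Appendices A to C, constants may depend on the architecture and on $\alpha,\beta$.

We use two classical results.

- **Lévy's Borel–Cantelli lemma.** If $\xi_\ell\in[0,1]$ is $\mathcal F_{\ell+1}$-measurable, then almost surely $\sum\xi_\ell$ and $\sum\mathbb E_\ell\xi_\ell$ converge or diverge together.
- **Robbins–Siegmund (1971).** Let $Y_\ell,b_\ell,c_\ell\ge0$ be adapted, with $\mathbb E_\ell Y_{\ell+1}\le Y_\ell+b_\ell-c_\ell$. Almost surely on $\{\sum b_\ell<\infty\}$, the sequence $Y_\ell$ has a finite limit and $\sum c_\ell<\infty$.

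We also need three elementary facts.

**(F1)** For unit rows $w,w'$, $t\in\mathbb R$ and $\eta>0$, the probability that $\|W-tw^\top w'\|\le\eta$ is positive and does not depend on $w,w'$. The same holds for $V$. Indeed, both laws are invariant under left and right rotations, and their supports contain all matrices of rank at most one.

**(F2)** For $u>0$ and any matrix $B$,

$$\mathbb P\big(|\langle B,W\rangle|<u^2\|B\|\big)\le Cu,\qquad \mathbb P\big(\|W\|+\|V\|>1/u\big)\le Cu .$$

The second bound is Markov's inequality. For the first, condition on $W_K$. Then $\langle B,W\rangle$ is Gaussian with standard deviation $\beta\|BW_K\|_F\ge\beta\|B\||\xi|$, for a standard Gaussian $\xi$. Now split according to whether $|\xi|\le u$.

**(F3)** There is $c_0>0$ such that, for any family of at most $n^2$ vectors $z\in\mathbb R^d$, some unit vector $w$ satisfies $|\langle w,z\rangle|\ge c_0|z|$ for all of them. This follows from a union bound for a uniformly random $w$.

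Take $u=\ell^{-2}$ in (F2). For any given sequence of $\mathcal F_\ell$-measurable matrices $B_\ell$, almost surely for all large $\ell$ and all $h$,

$$
|\langle B_\ell,W_h^\ell\rangle|\ge\ell^{-4}\|B_\ell\|,\qquad \|W_h^\ell\|,\ \|V_h^\ell\|\le\ell^2. \tag{4}
$$

For $q\ge3$, a unit vector $w\in\mathbb R^q$ and $g\sim N(0,I_q)$, define

$$k_q(t)=\mathbb E|w+\sqrt t g|^{-1},\qquad f_q(t)=\mathbb E\log|w+\sqrt tg| .$$

Since $|x|^{-1}$ is superharmonic and vanishes at infinity, $k_q$ is nonincreasing and $k_q(t)<1$ for $t>0$. Also $f_q(0)=0$ and $f_q'(t)=\frac{q-2}2\mathbb E|w+\sqrt tg|^{-2}>0$. For $q\ge4$ the function $|x|^{-2}$ is superharmonic, so $f_q$ is concave. Conditioning on the matrices $W_V$ in (2) gives

$$\lambda=\mathbb Ef_d(\alpha^2\chi^2_{Hd_v})>0 .$$

**Lemma 1.** *Let $M$ have $q\ge3$ columns and $\|M\|_F=1$. Let $Z$ have independent $N(0,S)$ columns, and put $t=\operatorname{tr}S$. Then*

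$$\mathbb E\|M+Z\|_F^{-1}\le k_q(t),\qquad\mathbb E\log\|M+Z\|_F\ge f_q(t).$$

*Proof.* After a rotation on the left, $S=\operatorname{diag}(s_j)$. Let $M_j$ be the rows of $M$. For $u>0$,

$$\mathbb Ee^{-u\|M+Z\|_F^2}=\prod_j\frac{e^{-u|M_j|^2/(1+2us_j)}}{(1+2us_j)^{q/2}}\le\frac{e^{-u/(1+2ut)}}{(1+2ut)^{q/2}}=\mathbb Ee^{-u|w+\sqrt tg|^2}.$$

Integrate, using $x^{-1}=\pi^{-1/2}\int_0^\infty u^{-1/2}e^{-ux^2}du$ and $2\log x=\int_0^\infty(e^{-u}-e^{-ux^2})\,du/u$. ∎

Let $X_{(1)}$ consist of columns 1 to 3 of $X$, and $X_{(2)}$ of columns 4 to 6. For a fixed row $z\in\mathbb R^n$ or a fixed matrix $N\in\mathbb R^{n\times n}$, consider at each layer one of the pairs

$$
\begin{aligned}
&\text{linear:}&& M=zX, && B=zP_1X;\\
&\text{quadratic:}&& M=X_{(1)}^\top NX_{(2)}, && B=X_{(1)}^\top NP_1X .
\end{aligned}
$$

**Lemma 2 (Growth).** *Under either normalization, suppose $M_0\neq0$. Then $Y_\ell=\|M_\ell\|_F^{-1}$ is a supermartingale, so $\inf_\ell\|M_\ell\|_F>0$ almost surely. For each $p\in(0,1)$ there is $\theta<1$ such that $\mathbb E_\ell Y_{\ell+1}\le\theta Y_\ell$ whenever*

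$$
\mathbb P_\ell\big(\|B_\ell\|_F\ge p\|M_\ell\|_F\big)\ge p. \tag{5}
$$

*Almost surely, if (5) holds for all large $\ell$, then $Y_\ell=O(\theta^\ell)$.*

*Proof.* Condition on $\mathcal F_\ell$ and on all weights of layer $\ell$ except the $W_O$. Then $Z=X^+-X$ has independent $N(0,S)$ columns, where

$$S=\alpha^2\sum_h(P_hXW_{V,h})(P_hXW_{V,h})^\top .$$

In the linear case, $M^+=M+zZ$. In the quadratic case,

$$M^+=M+X_{(1)}^\top NZ_{(2)}+Z_{(1)}^\top N(X_{(2)}+Z_{(2)}).$$

Given $Z_{(2)}$, the transpose of the last term has three independent, identically distributed centered Gaussian columns. By Lemma 1, adding this term does not increase the expected inverse norm.

In both cases, the remaining noise has independent Gaussian columns with a common covariance of trace at least $\alpha^2\|BW_{V,1}\|_F^2$. As $B$ has at most three rows, this is at least $\alpha^2\|B\|_F^2\xi^2/3$, where $\xi$ is standard Gaussian given $\mathcal F_\ell$ and $P_1$. Lemma 1 gives the supermartingale property. It also gives the contraction, with

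$$\theta=1-p+p\max_{q\in\{3,d\}}\mathbb Ek_q(\alpha^2p^2\xi^2/3)<1 .$$

Finally, fix $j$, and multiply $\theta^{-\ell}Y_\ell$ by the indicator that (5) holds at layers $j,\dots,\ell-1$. For $\ell\ge j$ this is a nonnegative supermartingale, so it is almost surely bounded. ∎

**Lemma 3 (Oscillation).** *Let $\Delta_\ell$ be $\mathcal F_{\ell+1}$-measurable, with $\mathbb E_\ell|\Delta_\ell|^3\le C$ and $\mathbb E_\ell\Delta_\ell^2\ge c>0$. Suppose the negative parts $\mu_\ell^-$ of $\mu_\ell=\mathbb E_\ell\Delta_\ell$ are almost surely summable. Then $D_\ell=\sum_{j<\ell}\Delta_j$ satisfies $\sup_\ell D_\ell=\infty$ and $\liminf_\ell D_\ell/\ell\ge0$ almost surely.*

*Proof.* The second claim follows from the strong law for martingales with bounded conditional variances. For the first, fix $K$ and put $y_\ell=K-D_\ell$. For every real $u$,

$$\sqrt{\max(1-u,0)}\le1-u/2-u^2/8+|u|^3 .$$

Hence, whenever $y_\ell\ge y_*:=\max(1,16C/c)$,

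$$\mathbb E_\ell\sqrt{\max(y_{\ell+1},0)}\le\sqrt{y_\ell}+\mu_\ell^--\tfrac c{16}y_\ell^{-3/2}.$$

Stop the process when $y_\ell<y_*$, and apply Robbins–Siegmund. If it never stops, then $y_\ell$ has a finite limit and $\sum y_\ell^{-3/2}<\infty$, which is impossible. So $D_\ell>K-y_*$ for some $\ell$, and $K$ is arbitrary. ∎

**Lemma 4 (Nondegeneracy).** *Let $m$ be a unit row. Let $R,R_1,\dots,R_H$ be matrices of a fixed size with $d$ columns, with $\|R\|_F=1$ and $\|R_h\|_F\le1$. Put*

$$\Delta=\log\Big\|R+\sum_hR_hV_h\Big\|_F-\log\Big|m+\sum_hmV_h\Big| .$$

*Then $\mathbb E|\Delta|^3\le C$. For each $c>0$, $\mathbb E\Delta^2$ is bounded away from zero on the set of parameters with $\langle R,R_1\rangle\le1-c$.*

*Proof.* Both norms have bounded mean, and their inverses have mean at most one by Lemma 1. This gives the first claim.

By Fatou's lemma, $\mathbb E\Delta^2$ is lower semicontinuous on the compact parameter set. It therefore suffices to show that it does not vanish. If it did, the squared norms would agree on the whole support of the weights. Take $V_1=tw^\top w$ and $V_h=0$ for $h\ge2$. The terms linear in $t$ give $\langle R,R_1w^\top w\rangle=\langle m,w\rangle^2$. Summing over an orthonormal basis yields $\langle R,R_1\rangle=1$, a contradiction. ∎

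## Appendix B. Proof of Theorem 1

The first lemma is a simple form of the exponential convergence of entropic penalization (Cominetti and San Martín, 1994).

**Lemma 5.** *The matrix $P=\mathrm{Sinkhorn}(A)$ is a convex combination $\sum_\Pi\omega_\Pi\Pi$ of permutation matrices, where $\omega_\Pi\le e^{-\langle\Pi_0-\Pi,A\rangle/n}$ for every permutation matrix $\Pi_0$. In particular,*

$$
\|P-\Pi_0\|\le2\sum_{\Pi\ne\Pi_0}e^{-\langle\Pi_0-\Pi,A\rangle/n}. \tag{6}
$$

*Proof.* Take any Birkhoff decomposition, and let $\pi,\pi_0$ be the permutations of $\Pi,\Pi_0$. The scaling factors cancel in the ratio of products, so

$$\omega_\Pi^n\le\prod_iP_{i\pi(i)}=e^{\langle\Pi-\Pi_0,A\rangle}\prod_iP_{i\pi_0(i)}\le e^{\langle\Pi-\Pi_0,A\rangle}.\qquad∎$$

The next lemma needs no upper bound on the tokens. It rests on the stability of monotonicity along cycles of bounded length, an idea that goes back to Asplund (1970). Write $\delta(X)=\min_{i\ne j}|x_i-x_j|$.

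**Lemma 6.** *For every $K>0$ there is $p_K>0$ with the following property. If $\delta=\delta(X)$ satisfies $K\delta^2\ge1$, then $P=\mathrm{Sinkhorn}(XWX^\top)$ satisfies*

$$\mathbb P\big(\|PX-X\|_F\le n!\,\delta e^{-K\delta^2}\big)\ge p_K .$$

*Proof.* Choose $w$ by (F3) for the differences $x_i-x_j$, and put $t=4nK/c_0^2$. By (F1), with a probability $p_K$ independent of $X$, we have $W=t(w^\top w+E)$ with $\|E\|\le c_0^2/(4n)$.

For a permutation $\pi$, put $z_i=x_i-x_{\pi(i)}$ and $D_\Pi^2=\sum_i|z_i|^2=\|X-\Pi X\|_F^2$. Then

$$t^{-1}\langle I-\Pi,XWX^\top\rangle=\tfrac12\sum_i\langle z_i,w\rangle^2+\sum_ix_iEz_i^\top .$$

The first term is at least $c_0^2D_\Pi^2/2$. The $z_i$ sum to zero on each cycle of $\pi$. So in the second term we may subtract from $x_i$ a fixed token of its cycle, which leaves a vector of length at most $\sum_j|z_j|$. The second term is thus at most $n\|E\|D_\Pi^2\le c_0^2D_\Pi^2/4$ in absolute value.

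Lemma 5 now gives $\omega_\Pi\le e^{-KD_\Pi^2}$, and hence

$$\|PX-X\|_F\le\sum_{\Pi\ne I}D_\Pi e^{-KD_\Pi^2}.$$

Here $D_\Pi\ge\delta$, and $De^{-KD^2}$ decreases for $D\ge\delta$. ∎

**Step 1: distances grow exponentially.** Put $\delta_\ell=\delta(X^\ell)$. Lemma 2 with $z=e_i-e_j$ gives $\inf_\ell\delta_\ell>0$. Fix $\delta_*>0$, and choose $K$ with $K\delta_*^2\ge\log(4\cdot n!)$. Whenever $\delta_\ell\ge\delta_*$, Lemma 6 gives $\|P_1X-X\|_F\le\delta_\ell/4$ with conditional probability at least $p_K$. In that case $|zP_1X|\ge|zX|/2$, so (5) holds with $p=\min(p_K,1/2)$.

By Lemma 2, $\delta_\ell$ grows exponentially on $\{\inf_\ell\delta_\ell\ge\delta_*\}$. Letting $\delta_*\to0$ along a sequence, it does so almost surely.

**Step 2: assignments separate exponentially.** Let $N$ range over the differences of distinct permutation matrices. Replacing $X^0$ by $X^0O$, with $O\in SO(d)$, does not change the joint law of the attention matrices and of the norms in the theorem.

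The $(1,4)$ entry of $O^\top(X^0)^\top NX^0O$ is analytic in $O$. It is not identically zero, because $(X^0)^\top NX^0$ is not a multiple of the identity. So almost every $O$ makes all these entries nonzero, and we may assume that every quadratic statistic $M_0$ is nonzero. By Lemma 2, $\inf_\ell\|M_\ell\|_F>0$.

Since $\mathbb E\|X^{\ell+1}\|_F\le C\,\mathbb E\|X^\ell\|_F$, the norm $\|X^\ell\|$ almost surely grows at most exponentially. Apply Lemma 6 with $K=1$. Once $\delta_\ell\ge1$, with conditional probability at least $p_1$,

$$\|B_\ell-X_{(1)}^\top NX\|_F\le2\,n!\,\|X^\ell\|\,\delta_\ell e^{-\delta_\ell^2}.$$

The right side tends to zero by Step 1, and $M_\ell$ is a submatrix of $X_{(1)}^\top NX$. Hence (5) holds for all large $\ell$ with $p=\min(p_1,1/2)$. Lemma 2 gives a constant $c>0$, independent of the input, such that for all large $\ell$ and all $N$,

$$\|(X^\ell)^\top NX^\ell\|\ge e^{2c\ell}.$$

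**Step 3: proof of (a).** We have $\langle N,XWX^\top\rangle=\langle X^\top NX,W\rangle$. By (4), the scores of distinct assignments eventually differ by at least $\ell^{-4}e^{2c\ell}$. Apply (6) with $\Pi_0$ the assignment of largest score.

**Step 4: proof of (b).** For distinct tokens, the determinant of $(e^{x_iWx_j^\top})_{ij}$ is analytic in $(W_Q,W_K)$. At $W=w^\top w$, with $w$ from (F3), this matrix is $(e^{s_is_j})_{ij}$ for distinct reals $s_i$, and is positive definite. So the determinant is almost surely nonzero, and every $P_h^\ell$ is invertible.

By (a), $\sum_\ell(1-\min_h\sigma_n(P_h^\ell))<\infty$. Every path product is doubly stochastic, so $\sigma_1(\mathcal P)=1$, and

$$\sigma_n(\mathcal P)\ge\prod_{\ell\ge0}\min_h\sigma_n(P_h^\ell)>0 .$$

**Step 5: proof of (c).** Put $R=\mathrm{res}(X)$ and $m=\mathbf 1^\top X/n$. Double stochasticity gives

$$m^+=m+\sum_hmV_h,\qquad R^+=R+\sum_hP_hRV_h .$$

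If $m^0=0$, then $r(X^\ell)=1$ for all $\ell$. Otherwise, let $\Delta_\ell$ be the increment of $\log(\|R\|_F/|m|)$. Since $r(X)\ge(1+n|m|/\|R\|_F)^{-1}$, it suffices to check the hypotheses of Lemma 3. The third moment is bounded by Lemma 4.

*Drift.* Put $s_\ell=\min_h\sigma_n(P_h^\ell)^2\le1$. The singular value decomposition of $R$ gives

$$\frac{\alpha^2\sum_h\|P_hRW_{V,h}\|_F^2}{\|R\|_F^2}\ge s_\ell\sum_j\frac{\sigma_j(R)^2}{\|R\|_F^2}T_j .$$

Given $\mathcal F_\ell$ and the $P_h$, each $T_j$ has the law of $\alpha^2\chi^2_{Hd_v}$. By Lemma 1 and the concavity of $f_d$, the conditional mean of $\log(\|R^+\|_F/\|R\|_F)$ is at least $s_\ell\lambda$. The conditional mean of $\log(|m^+|/|m|)$ is $\lambda$. Thus $\mu_\ell^-\le\lambda\,\mathbb E_\ell(1-s_\ell)$, which is summable by (a) and Lévy's lemma.

*Second moment.* We have $P_1=\mathrm{Sinkhorn}(A)$ with $A=RW_1R^\top$. Both $A$ and $P_1-J$ have zero row and column sums. With entrywise logarithms, it follows that

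$$\langle P_1,A\rangle=\langle P_1-J,\ \log P_1-\log J\rangle\ge0 .$$

Let $w$ be a top right singular vector of $R$. By (F1), $\|W_1+w^\top w\|\le1/(2d)$ with a fixed positive probability. On this event,

$$\frac{\|R\|_F^2}{2d}\le-\operatorname{tr}A\le\langle P_1-I,A\rangle=\langle P_1R-R,\ RW_1\rangle\le2\|R\|_F\|P_1R-R\|_F .$$

As $\|P_1R\|_F\le\|R\|_F$, we get

$$\|R\|_F^2-\langle R,P_1R\rangle\ge\tfrac12\|P_1R-R\|_F^2\ge\frac{\|R\|_F^2}{32d^2}.$$

Lemma 4 bounds $\mathbb E_\ell\Delta_\ell^2$ from below. This proves Theorem 1. ∎

**Remark 1.** For $n=2$ we have $P_hR=t_hR$ with $|t_h|\le1$. Since $f_d$ is increasing, $\mu_\ell\le0$. Lemma 3 then applies to $-\Delta_\ell$ too, and $\liminf_\ell r(X^\ell)=0$.

**Remark 2.** Insert after each attention layer a step $X\mapsto X+\phi(XF_1)F_2$, with $\phi$ Lipschitz and applied entrywise, and with fresh matrices $F_1,F_2$ of independent, identically distributed centered Gaussians. Given $F_1$, this step adds independent, identically distributed centered Gaussian columns. It therefore does not increase the conditional mean of $Y_\ell$ in Lemma 2. Norms still grow at most exponentially, so Steps 1 to 4 are unchanged.

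## Appendix C. Proof of Theorem 2

Let $o_{h,i}$ be row $i$ of $P_hX$. The *top key* of $i$ in head $h$ is the index $k$ maximizing $x_iW_hx_k^\top$. We use the following deterministic observation, valid for $\kappa>0$ in any head:

$$
x_iW(x_k-x_t)^\top\ge\kappa|x_k-x_t|\ \text{ for all }t\quad\Longrightarrow\quad P_{it}\le e^{-\kappa|x_k-x_t|},\quad|o_i-x_k|\le n/\kappa. \tag{7}
$$

By Lemma 2 and genericity, almost surely there is $\delta>0$ with

$$
|x_i^\ell|\ge\delta,\qquad|x_i^\ell\pm x_j^\ell|\ge\delta\qquad\text{for all }\ell\text{ and }i\neq j. \tag{8}
$$

**Step 1: tokens grow exponentially.** For logits $A$, the softmax satisfies $\sum_jP_{ij}A_{ij}\ge A_{ii}-\log n$. Suppose $|x_i|\ge\delta_*$, and put $w=x_i/|x_i|$ and $t=4\delta_*^{-2}\log n$. On the event $\|W_1-tw^\top w\|\le t/2$,

$$\tfrac32t|x_i||o_{1,i}|\ge x_iW_1o_{1,i}^\top\ge\tfrac12t|x_i|^2-\log n\ge\tfrac14t|x_i|^2 .$$

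So $|o_{1,i}|\ge|x_i|/6$ with a fixed positive probability. By Lemma 2 and (8), every $|x_i^\ell|$ grows exponentially. Taking $\delta_*=1$, we also get $\theta<1$ with

$$
\mathbb E_\ell|x_i^+|^{-1}\le\theta|x_i|^{-1}\qquad\text{whenever }|x_i|\ge1. \tag{9}
$$

By (4), we can eventually apply (7) with $\kappa=\ell^{-4}|x_i|$. Hence

$$
|o_{h,i}-x_k|\to0,\qquad k\text{ the top key of }i\text{ in head }h. \tag{10}
$$

Say that $i$ and $j$ *lock* if $x_i^\ell-x_j^\ell$ converges. This is an equivalence relation. We will show that there is only one class.

**Step 2: almost surely, if $\liminf_\ell|x_i-x_j|/|x_i|=0$, then $i$ and $j$ lock.** We use a fractional moment, a standard device in random dynamics that Scardala et al. (2026) also use for local clustering. Put

$$\varepsilon=\frac{1+|x_i-x_j|}{|x_i|},\qquad u=(2\varepsilon)^{1/3},$$

and suppose $\varepsilon<1/2$. By (F2), there is an event $\mathcal G$ of conditional probability at least $1-Cu$, determined by the $W_h$, on which for all $h,k,t$,

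$$\|W_h\|\le1/u,\qquad|x_iW_h(x_k-x_t)^\top|\ge u^2|x_i||x_k-x_t| .$$

On $\mathcal G$, we have $|(x_j-x_i)W_h|\le u^2|x_i|/2$. So (7) applies to $i$ and $j$ with the same $k$ and with $\kappa=u^2|x_i|/2\ge1/u$. Thus $|o_{h,i}-o_{h,j}|\le2nu$ in every head, and

$$\mathbb E_\ell\big[(1+|x_i^+-x_j^+|)1_{\mathcal G}\big]\le(1+Cu)(1+|x_i-x_j|).$$

Let $Y=\min(\varepsilon,1)^{1/4}$. Hölder's inequality and (9) give

$$\mathbb E_\ell Y^+\le Cu+\big((1+Cu)\theta\varepsilon\big)^{1/4}.$$

Since $u=o(\varepsilon^{1/4})$, there are $\varepsilon_0\in(0,1/2)$ and $\theta'<1$ such that $\mathbb E_\ell Y^+\le\theta'Y$ whenever $\varepsilon\le\varepsilon_0$.

Start at the first layer with $\varepsilon\le\eta$, where $\eta<\varepsilon_0$. By the maximal inequality, $\varepsilon$ later exceeds $\varepsilon_0$ with probability at most $(\eta/\varepsilon_0)^{1/4}$. If it never does, it decays exponentially, as in the last paragraph of the proof of Lemma 2. By Lévy's lemma, $\mathcal G$ then holds at all large layers. The increments of $x_i-x_j$ are eventually at most $2nHu_\ell\ell^2$, which is summable. Since $|x_i|\to\infty$, letting $\eta\to0$ proves the claim.

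**Step 3: repeated meetings force locking.** Put $\rho=\max_k|x_k|$. Say that $i$ and $j$ *$K$-meet* at a layer if

$$|o_{1,i}-o_{1,j}|\le K,\qquad|o_{1,i}|\ge\rho/K .$$

We claim that almost surely, if they $K$-meet infinitely often for some integer $K$, then they lock.

A meeting is determined by $\mathcal F_\ell$ and $W_1$. Given a meeting, put $w=o_{1,i}/|o_{1,i}|$ and fix an integer $t$. By (F1), with a fixed positive probability, $\|V_1-tw^\top w\|\le1$ and $\|V_h\|\le1$ for $h\ge2$. In that case

$$|x_i^+|\ge(t/K-H-1)\rho,\qquad|x_i^+-x_j^+|\le2H\rho+(t+1)K .$$

By Lévy's lemma, infinitely many meetings produce this event infinitely often, for every $t$. Since $\rho\to\infty$, Step 2 applies.

**Step 4: tokens that do not lock become antipodal.** Write $\hat x=x/|x|$, and suppose $|\hat x_i+\hat x_j|\ge\eta$. The unit vector $w$ along $\hat x_i+\hat x_j$ has inner product at least $\eta/2$ with both $\hat x_i$ and $\hat x_j$.

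Choose $w'$ by (F3) for all tokens and their differences. Choose its sign so that it has positive inner product with a longest token. If $k$ maximizes $\langle x_k,w'\rangle$, then $|x_k|\ge c_0\rho$.

With a fixed positive probability, $\|W_1-w^\top w'\|\le c_0\eta/4$. Then (7) applies to $i$ and $j$ with this $k$ and with $\kappa=c_0\eta\min(|x_i|,|x_j|)/4$. At large layers this produces a $K$-meeting with $K=\lceil2/c_0\rceil$.

By Lévy's lemma and Step 3, either $i$ and $j$ lock or $\hat x_i+\hat x_j\to0$. Three unit vectors cannot be pairwise nearly opposite, so there are at most two classes.

**Step 5: two classes have probability zero.** Fix a partition of the indices into $\mathcal I$ and $\mathcal J$, with $i\in\mathcal I$ and $j\in\mathcal J$. Let $\Omega_0$ be the event that these are the classes. Put

$$m=(x_i+x_j)/2,\qquad y=(x_i-x_j)/2 .$$

On $\Omega_0$, distances within classes are bounded by some finite $D$. By Step 4, for all large $\ell$ we have $\langle x_i,x_j\rangle\le0$, and so

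$$
|m|\le|y|,\qquad2|y|\ge\max(|x_i|,|x_j|). \tag{11}
$$

By (4), eventually $|x_iW_hy^\top|\ge\ell^{-4}|x_i||y|$. Changing a key within its class changes the logit of $i$ by at most $\ell^2|x_i|D$, which is much smaller. So the top key of $i$ eventually lies in $\mathcal I$ exactly when $x_iW_hy^\top>0$. The same holds for the top key of $j$, with $x_jW_hy^\top$.

Let $\mathcal A_h$ be the event that $x_iW_hy^\top$ and $x_jW_hy^\top$ have the same sign. Let $\mathcal A\subset\mathcal A_1$ be the event that this sign selects the class of the longer of $x_i,x_j$, with ties given to $i$. Since $W_1$ and $-W_1$ have the same law, $\mathbb P_\ell(\mathcal A)=\mathbb P_\ell(\mathcal A_h)/2$.

On $\Omega_0$, at large layers, $\mathcal A$ produces a $K$-meeting with $K=\lceil D\rceil+2$. By Step 3 it occurs only finitely often. By Lévy's lemma, so does every $\mathcal A_h$. Hence each head eventually sends $i$ and $j$ to different classes. With $s_h=\operatorname{sign}(yW_hy^\top)$, (4) and (10) give, on $\Omega_0$,

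$$
m^+=m+\sum_hmV_h+O(\ell^2),\qquad y^+=y+\sum_hs_hyV_h+O(\ell^2). \tag{12}
$$

We next show that $|m|$ grows exponentially on $\Omega_0$. There, $o_{1,i}+o_{1,j}=x_k+x_{k'}+o(1)$ for some $k\in\mathcal I$ and $k'\in\mathcal J$. By (8),

$$|x_k+x_{k'}|\ge\max\big(\delta,\ |x_i+x_j|-2D\big)\ge\frac\delta{\delta+2D}|x_i+x_j| .$$

So for some rational $p\in(0,1)$, the inequality $|o_{1,i}+o_{1,j}|\ge p|x_i+x_j|$ fails only finitely often. By Lévy's lemma its conditional probability tends to one. Lemma 2 with $z=e_i+e_j$ gives the exponential growth.

Now define, on the whole probability space,

$$\Delta_\ell=\log\frac{|m+\sum_hmV_h|}{|m|}-\log\frac{|y+\sum_hs_hyV_h|}{|y|}.$$

Given $\mathcal F_\ell$ and the signs, both terms have mean $\lambda$, so $\mathbb E_\ell\Delta_\ell=0$. Since $\mathbb P_\ell(s_1=-1)=1/2$, Lemma 4 supplies the moment bounds required by Lemma 3. Therefore the partial sums of $\Delta_\ell$ are almost surely unbounded above.

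By Lemma 1, Markov's inequality and Borel–Cantelli, both ratios in $\Delta_\ell$ are eventually at least $\ell^{-2}$. On $\Omega_0$, (11) and (12) then show that the increment of $\log(|m|/|y|)$ is $\Delta_\ell+O(\ell^4/|m|)$. These errors are summable, so $|m|/|y|$ is unbounded. This contradicts (11), and so $\mathbb P(\Omega_0)=0$.

**Step 6: the rates.** Almost surely all tokens lock. So $\mathrm{res}(X^\ell)$ converges, and its limit is nonzero by (8). Since $o_{h,1}=x_1+O(1)$,

$$x_1^+=x_1+\sum_hx_1V_h+O(\ell^2).$$

As in Step 5, the increments of $\log|x_1|$ differ summably from $\log|\hat x_1+\sum_h\hat x_1V_h|$. By rotation invariance, the latter variables are independent and identically distributed, with mean $\lambda$. Hence $|x_1^\ell|=e^{(\lambda+o(1))\ell}$, which proves (c).

By (4), we can eventually apply (7) to every token, with $k$ the top key of token 1 and $\kappa=\ell^{-4}|x_1|-O(\ell^2)$. All entries outside column $k$ are then at most $e^{-\kappa\delta}$. This proves (a).

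Finally, a row-stochastic matrix has spectral norm between $1$ and $\sqrt n$. Replacing the factor $P_h^\ell$ of a path product by $\mathbf 1e_k$ gives a rank-one matrix at distance at most $n\|P_h^\ell-\mathbf 1e_k\|$. This proves (b). ∎

## Appendix D. Proof of Theorem 3

In this appendix, constants do not depend on $d$. Put $R=\mathrm{res}(X)$, $G=RR^\top/d$ and $\gamma=1+Ha^2$. Let $g_-$ and $g_+$ be the extreme eigenvalues of $G$ on $\mathbf 1^\perp$.

**Step 1: one layer.** Write $R=\sqrt d\,G^{1/2}O$, where $O$ has orthonormal rows. Then

$$P_h=\mathrm{Sinkhorn}(A_h),\qquad A_h=b\,G^{1/2}\Xi_hG^{1/2},\qquad\Xi_h=\frac{(OW_{Q,h})(OW_{K,h})^\top}{\sqrt{d_{qk}}}.$$

Given $W_{K,h}$, the rows of $\Xi_h$ are independent $N(0,\Lambda_h)$ vectors, where $\Lambda_h=OW_{K,h}W_{K,h}^\top O^\top/d_{qk}$. Define $\Lambda'_h$ in the same way from $W_{V,h}$. We can write $R^+=R+S^{1/2}\Gamma$, where $\Gamma$ is an independent standard Gaussian $n\times d$ matrix and

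$$S=a^2\sum_hP_hG^{1/2}\Lambda_h'G^{1/2}P_h^\top .$$

By Bernstein's inequality, outside an event of conditional probability $Ce^{-cd^{1/3}}$, all entries of $\Lambda_h-I$, $\Lambda'_h-I$, $\Gamma\Gamma^\top/d-I$ and $O\Gamma^\top/\sqrt d$ are at most $d^{-1/3}$ in absolute value. In that case

$$
\Big\|G^+-G-a^2\sum_hP_hGP_h^\top\Big\|\le Cd^{-1/3}\|G\|. \tag{13}
$$

Over any fixed number of layers, the Gram matrices therefore converge in law to the *limit chain*

$$
G^+=G+a^2\sum_hP_hGP_h^\top, \tag{14}
$$

in which the $\Xi_h$ have independent standard Gaussian entries. Steps 2 to 4 concern this chain.

**Step 2: the rank reaches $n-1$.** Let $E\subset\mathbf 1^\perp$ be the range of $G$. The range of $G^+$ is $E+\sum_hP_hE$. Since $E$ only grows, it always separates coordinates and contains a vector $v$ with $\sum v_i^3\ne0$.

The matrix $A_1$ has a density on the space of matrices whose rows and columns lie in $E$. By analyticity, either $P_1E\not\subset E$ almost surely, or $\mathrm{Sinkhorn}(A)E\subset E$ for every $A$ in that space. Suppose the latter. For $u\in E$, with entrywise squares,

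$$n\,\mathrm{Sinkhorn}(tuv^\top)=\mathbf 1\mathbf 1^\top+tuv^\top+\tfrac12t^2(Uu^2)(Uv^2)^\top+O(t^3).$$

This follows by expanding $e^{tu_iv_j+f_i+g_j}$, since each coefficient of positive order has zero row and column sums. Applying the coefficient of $t^2$ to $v$ shows that $Uu^2\in E$.

Thus $E+\mathbb R\mathbf 1$ is closed under squares, and hence under entrywise products. It is an algebra that contains the constants and separates coordinates, so it equals $\mathbb R^n$. Consequently the rank almost surely increases at each layer until $E=\mathbf 1^\perp$. From then on, $g_-$ is positive and nondecreasing.

**Step 3: attention approaches permutations.** Let $\Pi_h$ maximize $\langle\Pi,A_h\rangle$, and put $\varepsilon_\ell=\max_h\|P_h-\Pi_h\|$. A difference $N$ of distinct permutation matrices satisfies $N=UNU$ and $\|N\|_F\ge2$. So $\langle N,A_h\rangle$ is Gaussian with standard deviation at least $2bg_-$, and (6) gives

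$$
\mathbb E_\ell\varepsilon_\ell\le C/g_- . \tag{15}
$$

If $\|\Xi_1-tI\|\le t/(4n)$, the cycle computation in Lemma 6, applied to the rows of $G^{1/2}$, gives

$$\langle I-\Pi,A_1\rangle\ge\tfrac14bt\|(I-\Pi)G^{1/2}\|_F^2\ge btg_-\qquad(\Pi\ne I).$$

Choose $t$ large in terms of the first positive value of $g_-$. By (6), each later layer has $\|P_1-I\|\le1/2$ with conditional probability bounded below. Such a layer multiplies $g_-$ by at least $1+a^2/4$. So $g_-$ grows exponentially, and (15) gives $\sum\varepsilon_\ell<\infty$ almost surely.

Each layer multiplies $g_+$ by at most $\gamma$, and $g_-$ by at least $\gamma(1-2\varepsilon_\ell)$. Hence $g_+/g_-$ stays bounded.

**Step 4: the permutations mix.** Put

$$\hat G=G/\operatorname{tr}G,\qquad T=\hat G-U/(n-1),\qquad z=\|T\|_F .$$

The average of $\Pi T\Pi^\top$ over all permutations is a combination of $I$ and $J$. It has trace zero and annihilates $\mathbf 1$, so it vanishes. We can therefore choose $\Pi_*$, as a function of $G$, with $\langle T,\Pi_*T\Pi_*^\top\rangle\le0$.

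Call the layer *mixing* if $\Pi_1=\Pi_*$, and let $\chi_\ell$ be the indicator of this event. Replacing $P_h$ by $\Pi_h$ in (14) would send $T$ to $\gamma^{-1}(T+a^2\sum_h\Pi_hT\Pi_h^\top)$. Hence

$$
z_{\ell+1}\le\vartheta^{\chi_\ell}z_\ell+C\varepsilon_\ell,\qquad\vartheta=\frac{\sqrt{1+a^4}+(H-1)a^2}{\gamma}<1. \tag{16}
$$

Let $\Xi_*=g_+G^{-1/2}\Pi_*G^{-1/2}$, using the pseudoinverse. Its norm is at most $g_+/g_-$, and $G^{1/2}\Xi_*G^{1/2}=g_+(\Pi_*-J)$. If $\|\Xi_1-\Xi_*\|\le1/(2n)$, then $\langle\Pi_*-\Pi,A_1\rangle\ge bg_+(2-1)>0$ for every $\Pi\ne\Pi_*$, so the layer is mixing.

The conditional probability of mixing is thus bounded below in terms of $g_+/g_-$. Infinitely many layers are mixing, and (16) gives $z_\ell\to0$ almost surely.

**Step 5: persistence at finite width.** Fix $\zeta>0$ so small that $z\le2\zeta$ implies $g_-/g_+\ge\max((1-\eta)^2,1/2)$. Since $n\ge3$, this also gives $\|\hat G\|\le2/3$. Let $K$ be large. By Steps 1 to 4, there is $L$ such that, for all large $d$, we have $z_L<\zeta$ and $g_-(G_L)>K$ with probability at least $1-\eta/4$. We work on this event.

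Put $L_d=\lfloor e^{d^{1/5}}\rfloor$ and $\gamma_0=(1+\gamma)/2$. Let $\tau$ be the first $\ell\ge L$ at which $z_\ell>2\zeta$ or $g_-(G_\ell)<K\gamma_0^{\ell-L}$.

When $\|\Lambda_h-I\|\le1/2$, the Gaussian estimates of Steps 3 and 4 hold with different constants. So before $\tau$, (15) holds with an added term $Ce^{-cd^{1/3}}$, and each layer is mixing with conditional probability at least some $p>0$. For the layers $L\le\ell<\min(\tau,L_d)$ we obtain three statements:

- (13) holds at all of them, except with probability $CL_de^{-cd^{1/3}}=o(1)$.
- $\sum\varepsilon_\ell\le K^{-1/2}$, except with probability $CK^{-1/2}+o(1)$, by Markov's inequality.
- Every block of $\lceil d^{1/4}\rceil$ consecutive layers contains a mixing layer, except with probability $L_d(1-p)^{d^{1/4}}=o(1)$.

When all three hold, (16) holds with an added term $Cd^{-1/3}$. Iterating it gives, for $L\le\ell\le\min(\tau,L_d)$,

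$$z_\ell\le\zeta+CK^{-1/2}+\frac{Cd^{1/4-1/3}}{1-\vartheta}.$$

Each of these layers also multiplies $g_-$ by at least $\gamma(1-2K^{-1/2})-Cd^{-1/3}$. For large $K$ and $d$, the first bound is below $2\zeta$ and the factor is above $\gamma_0$, so $\tau>L_d$. This proves the first inequality of the theorem with probability at least $1-\eta/2$.

**Step 6: the mean does not dominate.** Let $m=\mathbf 1^\top X/n$. We may assume $m^0\ne0$. At a layer $L\le\ell<\tau$, condition on $\mathcal F_\ell$ and the $P_h$, and put

$$u=\frac{\|R^+\|_F^2}{\gamma\|R\|_F^2},\qquad v=\frac{|m^+|^2}{\gamma|m|^2}.$$

Then $\mathbb Ev=1$ and $\mathbb Eu=1-O(\varepsilon_\ell)$. Put $G_h=P_h\hat GP_h^\top$ and $\bar S=a^2\sum_hG_h$. Conditioning first on $S$ in Step 1, the law of total variance gives

$$\gamma^2d\operatorname{Var}u=4\operatorname{tr}(\hat G\bar S)+2\operatorname{tr}\bar S^2+2Ha^4\sum_h\operatorname{tr}G_h^2+O(1/d).$$

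The same formula holds for $v$ with $\hat G$ and all $G_h$ replaced by the scalar $1$. In particular, $\operatorname{Var}v$ is of exact order $1/d$. Since $\operatorname{tr}G_h\le1$ and $\|G_h\|\le\|\hat G\|\le2/3$, comparing the formulas term by term gives

$$\operatorname{Var}u\le\tfrac23\operatorname{Var}v+O(d^{-2}).$$

Take $\nu=1/20$, and expand $(v/u)^\nu$ to second order at $(1,1)$. The remainder is at most $C(|u-1|^3+|v-1|^3)(1+u^{-\nu})$. Lemma 1 bounds $\mathbb Eu^{-2\nu}$. On Gaussian polynomials of degree at most four, the $L^6$ norm is at most a universal constant times the $L^2$ norm (Janson, 1997, Chapter 5). By Cauchy–Schwarz, the expected remainder is $O(d^{-3/2}+\varepsilon_\ell)$. Therefore, for large $d$,

$$\mathbb E(v/u)^\nu\le1+C\varepsilon_\ell+\frac\nu2\Big[(\nu-1)+\tfrac23(\nu+1)+2\nu\Big]\operatorname{Var}v+O(d^{-3/2})\le1+C\varepsilon_\ell,$$

because the bracket is negative. It follows that

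$$\Big(\frac{|m^\ell|^2}{\|R^\ell\|_F^2}\Big)^\nu\prod_{L\le j<\ell}(1+C\varepsilon_j)^{-1},$$

stopped at $\tau$, is a supermartingale. Its initial mean on our event is bounded in $d$, since $\mathbb E|m^L|^2=\gamma^L|m^0|^2=O(d)$ and $\|R^L\|_F^2\ge Kd$.

By the maximal inequality, it stays below a constant except with probability $\eta/2$. On the events of Step 5, the product is bounded below. So $|m^\ell|/\|R^\ell\|_F$ is bounded for $L\le\ell\le L_d$, and $r(X^\ell)\ge c$. ∎
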